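# Limits of step-size control for stochastic error whitening at a saddle point

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error whitening criterion (EWC) removes the bias that white input noise causes in linear filter estimation, but the true filter may be a saddle point of the error autocorrelation. The EWC-LMS algorithm responds by switching the sign of its step. We study every choice of signs and step-sizes made before the current data are seen, including choices that use the true filter. Signals are Gaussian, and successive data pairs are independent.

For every large even filter length $N$ we construct an input whose lagged correlation matrix has eigenvalues $\pm\gamma$. From a typical start, any such rule has an exponentially small probability of ever reducing the weight error by a fixed factor, even on noise-free data. Averaging gradients over blocks restores noise-free convergence at the sharp block size $(1+o(1))N/\gamma^2$. Above that size, noise imposes an error floor for exponentially many updates, which we determine asymptotically when only the output is noisy. We also prove an exponential lower bound on the convergence time from a random start for general inputs. It requires a spectrum bounded above and below, and a well-conditioned lagged correlation matrix with a fixed fraction of eigenvalues of each sign.

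*Keywords:* Error whitening criterion; LMS; Saddle point; Variable step-size; Lower bound

## 1. Introduction

Noise at the input of an adaptive filter biases the Wiener solution. Error whitening avoids this bias by using the error autocorrelation at a lag that white noise cannot reach (Principe, Rao, & Erdogmus, 2003). The resulting quadratic surface need not be convex. Rao, Erdogmus, Rao, and Principe (2003) therefore multiply its stochastic gradient by the sign of the instantaneous cost. For this algorithm, EWC-LMS, they give step-size bounds for convergence and a steady-state bound on the error autocorrelation that vanishes with the step-size.

The instantaneous sign is correlated with the gradient that it multiplies, and Section 2 shows that this correlation brings the bias back. The natural repair is to obtain the sign from other data and to tune the step-size. We ask how far any such repair can go. We allow an arbitrary real gain, chosen with full knowledge of the past and of the true system, and require only that it be fixed before the current data arrive.

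Earlier results do not settle this question. The nonconvergence theorem of Pemantle (1990) concerns positive, prescribed step-sizes. Negative steps change the picture: Shugart and Altschuler (2025) show that alternating signs solve quadratic saddle problems at the optimal rate when gradients are exact. Noise is known to defeat particular saddle-point methods (Chavdarova, Gidel, Fleuret, & Lacoste-Julien, 2019). Drori and Shamir (2020) allow adaptive step-sizes, but their lower bounds are polynomial in the accuracy and do not exclude convergence. Our threshold resembles the uncertainty threshold of Athans, Ku, and Gershwin (1977), which concerns mean-square control. To our knowledge, the bounds below are the first for stochastic gradients at a saddle that cover arbitrary signed feedback gains and whole trajectories.

Our proofs use negative powers of norms as supermartingales, as Peres, Popov, and Sousi (2012) do for adaptively controlled random walks with zero mean. Here the controller also commands a drift, and can take steps of any length. We construct potentials that the drift cannot exploit.

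Section 2 sets up the model, which has Gaussian signals and independent data pairs throughout. Section 3 proves the lower bounds, first for an explicit input and then for a general class. Section 4 gives a block algorithm that attains the threshold. Section 5 compares the bounds in a system identification problem, and Section 6 concludes.

## 2. Error whitening with predictable gains

Let $x_k$ be a zero-mean stationary Gaussian input with spectrum $S(\omega)$, and let $\mathbf x_k=(x_k,\dots,x_{k-N+1})^\top$. We observe

$$\hat{\mathbf x}_k=\mathbf x_k+\mathbf v_k,\qquad \hat d_k=w_T^\top\mathbf x_k+u_k .$$

The white Gaussian noises $v_k,u_k$ are independent of each other and of the input. Their variances $\sigma_v^2,\sigma_u^2$ may be zero. Fix a lag $L\ge N$ and put

$$R=E[\mathbf x_k\mathbf x_k^\top],\qquad H=\tfrac12E[\mathbf x_k\mathbf x_{k-L}^\top+\mathbf x_{k-L}\mathbf x_k^\top].$$

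A *data pair* $(X,d,X',d')$ has the law of $(\hat{\mathbf x}_k,\hat d_k,\hat{\mathbf x}_{k-L},\hat d_{k-L})$. At a weight vector $w$, write $\varepsilon=w_T-w$, $e=d-w^\top X$ and $e'=d'-w^\top X'$. The update direction of EWC-LMS is

$$g=eX-\tfrac12(e-e')(X-X')=aX+bX',\qquad a=\tfrac12(e+e'),\quad b=\tfrac12(e-e').\tag{1}$$

The two windows are disjoint. Hence $Eg=H\varepsilon$ and $E[ee']=\varepsilon^\top H\varepsilon$. Also $E[ab]=0$, and

$$\sigma^2(\varepsilon):=Ee^2=\varepsilon^\top R\varepsilon+\sigma_u^2+\sigma_v^2\|w\|^2 .\tag{2}$$

We write $\sigma_0^2=\sigma^2(0)$ and $\mu=1+\sigma_v^2$.

EWC-LMS multiplies $g$ by the sign of $J=e^2-\frac12(e-e')^2=ae+be'$. Suppose that $\sigma_0>0$. At $w=w_T$ the errors are independent $N(0,\sigma_0^2)$ variables, and Gaussian regression gives $E[g\mid e,e']=-\sigma_v^2w_TJ/\sigma_0^2$. Polar coordinates give $E|J|=2\sqrt2\,\sigma_0^2/\pi$. Therefore

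$$E[\operatorname{sign}(J)\,g]=-\frac{2\sqrt2}{\pi}\,\sigma_v^2w_T .\tag{3}$$

This is about 90% of the mean update $-\sigma_v^2w_T$ that drives LMS away from the true filter.

To remove this drift, consider

$$w_{k+1}=w_k+\eta_k\bar g_k ,\tag{4}$$

where $w_0$ is fixed and $\bar g_k$ is the average of (1) at $w_k$ over a block of $B\ge1$ data pairs. All pairs are independent, as in the independence theory of LMS (Haykin, 1996).

The gains $\eta_k\in\mathbb R$ are *predictable* if there is a filtration $(\mathcal F_k)$ such that $w_k$ and $\eta_k$ are $\mathcal F_k$-measurable and block $k$ is independent of $\mathcal F_k$. They may be unbounded, and may depend on $w_T$ and on all signal statistics.

One example is the exact-sign rule $\eta_k=\eta\operatorname{sign}(\varepsilon_k^\top H\varepsilon_k)$. For $B=1$ and a nonzero sign, it changes $\|\varepsilon\|^2$ on average by

$$-2\eta|\varepsilon^\top H\varepsilon|+\eta^2E\|g\|^2 .$$

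The step-size bound derived in Theorem 2 of Rao et al. (2003) is the condition for this change to be negative. We will see that such a decrease does not imply convergence to $w_T$.

We need four elementary facts. First, for $x\ge0$, $y>0$ and integers $m>2p>0$,

$$E(x+y\chi_m^2)^{-p}\le\bigl(x+y(m-2p)\bigr)^{-p}.\tag{5}$$

This follows from the reverse Minkowski inequality $\|f+h\|_{-p}\ge\|f\|_{-p}+\|h\|_{-p}$ for nonnegative variables, and from $E(\chi_m^2)^{-p}=\prod_{i=1}^p(m-2i)^{-1}$.

Second, for $\beta>0$ and $0<\delta<1$,

$$(x-y)^2+\beta^2\ge\frac{x^2+(1-\delta)\beta^2}{1+y^2/(\delta\beta^2)},\tag{6}$$

because Cauchy–Schwarz gives $x^2\le[(x-y)^2+\delta\beta^2][1+y^2/(\delta\beta^2)]$.

Third, if $Z_1,\dots,Z_B$ are independent copies of $Z$ and $E\exp(|Z|/C)\le2$, Bernstein's inequality (Vershynin, 2018) gives

$$P\Bigl(\Bigl|\sum_i(Z_i-EZ_i)\Bigr|>\sqrt{Bx}\Bigr)\le2\exp\bigl(-c\min\{x,\sqrt{Bx}\}\bigr),\tag{7}$$

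where $c>0$ depends only on $C$.

Finally, at a fixed $\varepsilon\ne0$, write $\sigma^2=\sigma^2(\varepsilon)$ and index the pairs of a block by $i$. The variable

$$V=\frac1{B\sigma^2}\sum_i(a_i^2+b_i^2)=\frac1{2B\sigma^2}\sum_i(e_i^2+e_i'^2)\tag{8}$$

is an average of squared standard normals. Thus $EV=1$, and convexity gives $EV^2\le3$ and $E\exp(V/4)\le\sqrt2$. The Paley–Zygmund inequality gives $P(V\ge\frac12)\ge\frac1{12}$.

## 3. Nonconvergence analysis

Let $N$ be even, $L\ge3N/2$ and $0<\gamma\le1/5$. Take the input with spectrum

$$S(\omega)=1+4\gamma\cos(L\omega)\cos(N\omega/2).\tag{9}$$

Its autocorrelation is $1$ at lag zero, $\gamma$ at lags $L\pm N/2$, and zero at all other positive lags. Data pairs taken $2L+2N$ samples apart are therefore exactly independent. Moreover,

$$R=I,\qquad E[\mathbf x_k\mathbf x_{k-L}^\top]=H=\gamma\begin{pmatrix}0&I\\ I&0\end{pmatrix}.$$

The full-rank hypothesis of error whitening thus holds with condition number one.

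Let $\varepsilon^\pm$ be the projections of $\varepsilon$ on the eigenspaces of $H$ for $\pm\gamma$, and define

$$\Pi(\varepsilon)=2\|\varepsilon^+\|\,\|\varepsilon^-\|\le\|\varepsilon\|^2 .$$

Equality holds when $\varepsilon^\top H\varepsilon=0$. For a uniformly random direction, $\Pi(\varepsilon)/\|\varepsilon\|^2\to1$ in probability as $N\to\infty$. The flow $\dot\varepsilon=\pm H\varepsilon$ conserves $\Pi$, which is why we use it.

**Theorem 1.** *For every $\theta\in(0,1]$ there are $c>0$ and $N_0$, depending only on $\theta$, with the following property. Run (4) with any predictable gains on the input (9), with $N\ge N_0$ and $\Pi(\varepsilon_0)>0$. Put $\Delta_\theta=(1+\theta)B\gamma^2/N$, and let $0<\rho<1$.*

*(a) If $\Delta_\theta\le1$, and in particular if $B=1$, then*

$$P\bigl(\|\varepsilon_k\|^2\le\rho\,\Pi(\varepsilon_0)\text{ for some }k\ge0\bigr)\le\rho^{cN}.\tag{10}$$

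*(b) If $\Delta_\theta>1$ and $\sigma_0>0$, put $r=\max\{\sigma_0^2/\Delta_\theta,\ \sigma_u^2/(\Delta_\theta-1)\}$. Then, for every $n$,*

$$P\Bigl(\min_{k\le n}\|\varepsilon_k\|^2\le\rho\min\{\Pi(\varepsilon_0),r\}\Bigr)\le(n+1)\rho^{cN}.\tag{11}$$

**Proof.** Positive constants $c,C$ depend only on $\theta$ and may change from line to line. In case (a), put $r=\infty$.

*Step 1: reduction to one update.* Fix $\varepsilon$ with $\Pi(\varepsilon)>0$, and set $y=\min\{\Pi(\varepsilon),r\}$. We will prove that

$$E\,\Pi(\varepsilon-\eta\bar g)^{-2p}\le y^{-2p}\tag{12}$$

for all real $\eta$ and all integers $1\le p\le cN$.

It follows that $\Pi(\varepsilon_k)^{-2p}-kr^{-2p}$ is a supermartingale. Stopping it when $\Pi(\varepsilon_k)$ first falls to $x$ or below gives

$$P\Bigl(\min_{k\le n}\Pi(\varepsilon_k)\le x\Bigr)\le x^{2p}\bigl(\Pi(\varepsilon_0)^{-2p}+nr^{-2p}\bigr).$$

With $p=\lfloor cN\rfloor$, this implies both (10) and (11).

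The case $\eta=0$ of (12) is trivial, so assume $\eta\ne0$. Eq. (2) gives $\mu\sigma^2\ge\Pi(\varepsilon)+\sigma_u^2$. By Cauchy–Schwarz it also gives

$$\mu\sigma^2\ge\sigma_u^2+\sigma_v^2(\|\varepsilon\|+\|w\|)^2\ge\sigma_0^2 .$$

For each of the possible values of $r$, these two bounds imply

$$\Delta_\theta\,y\le\mu\sigma^2 .\tag{13}$$

*Step 2: integrating out the transverse noise.* Put $z_\pm=\varepsilon^\pm/\|\varepsilon^\pm\|$ and $m=N/2-2$. In each eigenspace of $H$ choose an $m$-dimensional subspace $M_\pm$ orthogonal to $\varepsilon$ and $w$. Let $\mathcal G$ be generated by all the variables $e_i,e_i',z_\pm^\top X_i,z_\pm^\top X_i'$.

We have

$$E[Xe]=\varepsilon-\sigma_v^2w,\quad E[Xe']=H\varepsilon,\quad E[XX^\top]=\mu I,\quad E[XX'^\top]=H,$$

and the same formulas hold with primed and unprimed variables exchanged. The projections of the regressors on $M_+$, their projections on $M_-$, and $\mathcal G$ are therefore mutually independent.

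Given $\mathcal G$, the squared norms of the projections of $\bar g$ on $M_\pm$ are thus independent, with laws $(\mu\sigma^2/B)V_\pm\chi_m^2$. Here

$$V_\pm=\frac1{B\sigma^2}\sum_i\Bigl(a_i^2+b_i^2\pm\frac{2\gamma}{\mu}a_ib_i\Bigr),\qquad EV_\pm=1,\qquad 0.8V\le V_\pm\le1.2V .$$

Define

$$\lambda=\sqrt{\frac y{\Pi(\varepsilon)}}\le1,\qquad \alpha_\pm=\frac{z_\pm^\top\bar g}{\|\varepsilon^\pm\|},\qquad \kappa_\pm=\frac{\sigma\sqrt{\mu/B}}{\lambda\|\varepsilon^\pm\|}.$$

Then $E\alpha_\pm=\pm\gamma$, and (13) gives

$$\kappa_+\kappa_-\ge2(1+\theta)\gamma^2/N.\tag{14}$$

Keeping only the components along $z_\pm$ and $M_\pm$, we obtain

$$\|(\varepsilon-\eta\bar g)^\pm\|^2\ge\lambda^2\|\varepsilon^\pm\|^2\bigl[(1-\eta\alpha_\pm)^2+\eta^2\kappa_\pm^2V_\pm\chi_m^2\bigr].$$

Apply (5) to both factors, conditionally on $\mathcal G$. With $m'=m-2p$, this reduces (12) to $Eq^{-p}\le1$, where

$$q=\prod_\pm\bigl[(1-\eta\alpha_\pm)^2+\beta_\pm^2\bigr],\qquad \beta_\pm=|\eta|\kappa_\pm\sqrt{m'V_\pm}.\tag{15}$$

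Put $\delta=\theta/10$. By taking $p/N$ small and $N$ large, we may assume that $m'\ge(1-\delta)N/2$.

*Step 3: fluctuations, uniformly in $B$.* Let $G$ be the event $\min\{V_+,V_-\}\ge1-\delta$. Set

$$t=\eta\gamma1_G,\qquad \xi_\pm=\eta\alpha_\pm\mp t,\qquad W_\pm=\frac{m'\xi_\pm^2}{\beta_\pm^2}=\frac{(\alpha_\pm\mp\gamma1_G)^2}{\kappa_\pm^2V_\pm}.$$

Since $(1-\delta)^3(1+\theta)\ge1+\delta$, Eq. (14) and the means of $\alpha_\pm$ give

$$(1-\delta)\beta_+\beta_-\ge(1+\delta)t^2,\qquad E(\xi_++\xi_-)=0.\tag{16}$$

We claim that $\Lambda=1+V+W_++W_-$ satisfies

$$E\exp(c\Lambda)\le C.\tag{17}$$

Fix one sign. The variables $\zeta_i=z_\pm^\top X_i/\sqrt\mu$ and $\zeta_i'=z_\pm^\top X_i'/\sqrt\mu$ are standard normal, and

$$\frac{\alpha_\pm}{\kappa_\pm}=\frac\lambda{\sqrt B}\sum_i\frac{a_i\zeta_i+b_i\zeta_i'}\sigma .\tag{18}$$

Put $\Xi=\sum_i(\zeta_i^2+\zeta_i'^2)$. Cauchy–Schwarz gives $|\alpha_\pm|/\kappa_\pm\le\sqrt{V\Xi}$. Taking expectations gives $\gamma/\kappa_\pm\le\sqrt{2B}$. Hence $W_\pm\le5(\Xi+B)$.

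Since $E\exp(\Xi/8)\le2^{B/2}$, there is an absolute constant $C_0$ such that $P(W_\pm>x)\le\exp(-cx)$ for $x\ge C_0B$.

For $x<C_0B$, apply (7) to the sums defining $V_\pm$ and to (18). Their summands are sub-exponential with absolute constants, so

$$P(W_\pm>x)\le P(G^c)+P\Bigl(\frac{|\alpha_\pm\mp\gamma|}{\kappa_\pm}>\sqrt{0.9x}\Bigr)\le4\exp(-cB)+2\exp(-cx).$$

In this range the right side is at most $C\exp(-cx)$. The two tail bounds, the exponential moment of $V$ and Hölder's inequality prove (17).

*Step 4: two lower bounds for $q$.* Write $\beta^2=\beta_+^2+\beta_-^2$. We first show that

$$N\log q\ge cN\min\{\beta^2,1\}-C\Lambda .\tag{19}$$

By (6),

$$q\ge\frac{q_0}{\prod_\pm\bigl(1+W_\pm/(\delta m')\bigr)},\qquad q_0=\prod_\pm\bigl[(1\mp t)^2+(1-\delta)\beta_\pm^2\bigr].$$

If $|t|\ge\delta/8$, Cauchy–Schwarz and (16) give

$$\sqrt{q_0}\ge1-t^2+(1-\delta)\beta_+\beta_-\ge1+\delta^3/64 .$$

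If $|t|<\delta/8$, we use $2t^2\le(1-\delta/2)(1-\delta)\beta^2$, which follows from (16). Expanding the product gives

$$q_0\ge1-2t^2+(1-|t|)^2(1-\delta)\beta^2\ge1+\tfrac14\delta(1-\delta)\beta^2 .$$

This proves (19).

The second bound keeps the linear term. There is $c_1\in(0,1)$ such that, whenever $\beta^2\Lambda\le c_1$,

$$N\log q\ge Y_1:=-2N(\xi_++\xi_-)+c_1N\beta^2-C\beta^2\Lambda .\tag{20}$$

To see this, apply

$$\log[(1-x)^2+\beta_\pm^2]=-2x+\beta_\pm^2-x^2+O\bigl((|x|+\beta_\pm)^3\bigr)$$

at $x=x_\pm:=\xi_\pm\pm t$. Since $\xi_\pm^2\le C\beta^2\Lambda/N$ and $2t^2\le\beta^2/(1+\delta)$,

$$x_+^2+x_-^2\le(2+\delta)t^2+C(\xi_+^2+\xi_-^2)\le(1-\delta/4)\beta^2+C\beta^2\Lambda/N .$$

The cubic remainders total at most $C\sqrt{c_1}\,\beta^2(1+\Lambda/N)$. A sufficiently small $c_1$ gives (20).

*Step 5: averaging.* Put $\tau=(NE\beta^2)^{1/2}$ and $\bar\tau=\min\{\tau,1\}$. Then

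$$0.8\tau^2V\le N\beta^2\le1.2\tau^2V .$$

We construct a variable $Y$ such that

$$Y\le N\log q,\qquad EY\ge c\bar\tau^2,\qquad |Y|\le C\min\{\Lambda,\bar\tau\Lambda^2\}.\tag{21}$$

Suppose first that $\tau\ge\tau_0$, where $1\le\tau_0^2\le N$. By (19) we may take

$$Y=c\tau_0^2\min\{V,1\}-C\Lambda,$$

with $c,C$ independent of $\tau_0$. Since $E\min\{V,1\}\ge1/24$, we can fix $\tau_0$, depending only on $\theta$, so that $EY\ge1$. Then (21) holds.

Suppose next that $\tau<\tau_0$. On the event $\mathcal A=\{\beta^2\Lambda\le c_1\}$ take $Y=Y_1$. Elsewhere take $Y=-C\Lambda$, as (19) permits. We always have

$$N|\xi_\pm|\le C\tau\Lambda,\qquad N\beta^2\le C\tau^2\Lambda,\qquad 1_{\mathcal A^c}\le\beta^2\Lambda/c_1\le C\tau^2\Lambda^2/N .$$

On $\mathcal A$ we also have $\beta^2\Lambda\le(\beta^2\Lambda)^{1/2}\le C\tau\Lambda$, so $|Y|\le C\tau\Lambda$ there. Off $\mathcal A$ we have $1\le C\tau\Lambda$. This proves the bound on $|Y|$ in (21). Furthermore,

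$$|Y-Y_1|\le C\Lambda^21_{\mathcal A^c}\le C\tau^2\Lambda^4/N .$$

By (16) and (17), $EY\ge c_1\tau^2-C\tau^2/N\ge c_1\tau^2/2$ for large $N$. Thus (21) holds in this case too.

Finally, put $s=p/N$. For $s$ below a constant depending on $\theta$, Eqs. (17) and (21) give

$$Eq^{-p}\le E\exp(-sY)\le1-sEY+s^2E\bigl[Y^2\exp(s|Y|)\bigr]\le1-cs\bar\tau^2+Cs^2\bar\tau^2\le1 .$$

This proves (12). □

Part (a) has no time limit and needs no measurement noise. The sampling fluctuation of the gradient is enough to prevent convergence. The floor in part (b) does not depend on the step-size. A small error autocorrelation is compatible with both statements, because $E[ee']$ vanishes on the whole cone $\|\varepsilon^+\|=\|\varepsilon^-\|$.

The input (9) has repeated eigenvalues. The next result shows that an exponential obstruction remains without this symmetry.

**Theorem 2.** *Suppose that $1/K\le S(\omega)$ and $S(\omega)+\sigma_v^2\le K$. Let $H$ be nonsingular, with condition number at most $\Gamma$, where $\Gamma\ge2$, and with at least $2\nu$ eigenvalues of each sign. In an orthonormal eigenbasis, project $\varepsilon_0$ on the eigenvectors of the $\nu$ positive eigenvalues nearest zero, and on those of the $\nu$ negative eigenvalues nearest zero. Let $m_0>0$ be the smaller of the two squared norms. For any predictable gains, $n\ge1$ and $\rho>0$,*

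$$P\Bigl(\min_{k\le n}\|\varepsilon_k\|^2\le\rho m_0\Bigr)\le C\Gamma\rho+Cn\exp\Bigl(-\frac{c\nu}{B\log\Gamma}\Bigr),\tag{22}$$

*where $c,C>0$ depend only on $K$.*

**Proof.** The covariance of $(X,X')$ lies between $I/K$ and $KI$. Also $\|H\|\le K$ and $\sigma^2\ge\|\varepsilon\|^2/K$. Let $D\ge1$ be a large constant depending on $K$, and put

$$j=\lceil11+9KDB\rceil,\qquad c_0=1/200 .$$

*Step 1: one weighted norm.* Let $A$ be positive semidefinite, with at least $j$ eigenvalues of size $\|A\|/3$ or more. For $A\varepsilon\ne0$, set

$$h=\frac{\langle A\varepsilon,AH\varepsilon\rangle}{\|A\varepsilon\|^2},\qquad \tau=\frac{\sqrt D\,|\eta|\,\|A\|\,\sigma}{\|A\varepsilon\|}.$$

We claim that, for large $D$,

$$E\frac{\|A\varepsilon\|^2}{\|A(\varepsilon-\eta\bar g)\|^2}\le\begin{cases}1+2\eta h-c_0\tau^2,&\tau\le1,\\ 1-c_0,&\tau\ge1.\end{cases}\tag{23}$$

Assume $\eta\ne0$. Constants $C$ in this step do not depend on $D$.

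Let $z=A\varepsilon/\|A\varepsilon\|$ and $f=Az$. Condition on all the variables $e_i,e_i',f^\top X_i,f^\top X_i'$. The covariances of $X$ and $X'$ with the four such variables of their own pair form eight vectors $p_1,\dots,p_8$. In the span of the leading $j$ eigenvectors of $A$, choose a subspace $M$ of dimension $j-9$ orthogonal to $z,Ap_1,\dots,Ap_8$.

The projections of $AX_i$ and $AX_i'$ on $M$ are independent of the conditioning. The projection of $A\bar g$ on $M$ is therefore conditionally a centered Gaussian vector, with covariance at least

$$\frac{\sigma^2V\|A\|^2}{9KB}\,I .$$

Its squared norm stochastically dominates the corresponding multiple of $\chi^2_{j-9}$. By (5) with $p=1$, the left side of (23) is at most $EQ$, where

$$Q=\frac1{(1-\alpha)^2+\tau^2V},\qquad \alpha=\frac{\eta f^\top\bar g}{\|A\varepsilon\|},\qquad E\alpha=\eta h .$$

Cauchy–Schwarz gives $\alpha^2\le\tau^2VU/D$, where

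$$U=\frac1{B\|A\|^2}\sum_i\bigl[(f^\top X_i)^2+(f^\top X_i')^2\bigr].$$

Every fixed moment of $U$ is bounded in terms of $K$. By (6) with $\delta=1/2$,

$$Q\le\frac{1+2U/D}{1+\tau^2V/2}.\tag{24}$$

For $\tau\ge1$, this and $P(V\ge\frac12)\ge\frac1{12}$ give $EQ\le1-1/60+C/D$.

For $\tau\le1$, use the identity

$$Q=1+2\alpha-\tau^2VQ+Q\bigl[3\alpha^2-2\alpha(\alpha^2+\tau^2V)\bigr].$$

By (24), the last term has expectation at most $C\tau^2/\sqrt D$. The event $\{V\ge\frac12,\ |\alpha|\le1\}$ has probability at least $1/12-C/D$, and on it $VQ\ge1/9$. Hence

$$EQ\le1+2\eta h-\tau^2\bigl(1/108-C/\sqrt D\bigr).$$

This proves (23). Put $\eta_0=c_0/(6K)$, and fix $D$ large enough that also $\eta_0\sqrt{D/K}\ge1$.

*Step 2: two clusters of eigenvalues.* Put $\delta=2j\log\Gamma/\nu$. If $\delta>1$, then (22) is trivial for large $C$, so assume $\delta\le1$. In particular, $\nu\ge j$.

The $\nu$ largest positive eigenvalues contain at least $\nu/(2j)$ disjoint runs of $j$ consecutive eigenvalues. The logarithmic widths of these runs add up to at most $\log\Gamma$. Some run therefore lies in $[(1-\delta)\lambda_+,\lambda_+]$, where $\lambda_+$ is its largest member. Choose a negative run with outer member $-\lambda_-$ in the same way.

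Let $P_0$ be the spectral projector of $H$ on $[-\lambda_-,\lambda_+]$. Define

$$A_s=\exp(sH)P_0,\qquad s_\pm=\pm\frac1{\delta\lambda_\pm},\qquad \ell=\max\{\lambda_+,\lambda_-\}.$$

Step 1 applies to $A_s$ for every $s\in[s_-,s_+]$, and $\|A_{s_\pm}\|=\exp(1/\delta)$. Write $h_s,\tau_s$ for the corresponding values of $h,\tau$. Then $|h_s|\le\ell\le K$ and $\tau_s\ge|\eta|\sqrt{D/K}$.

*Step 3: averaging along the flow.* Set $\phi_s(\varepsilon)=\|A_s\varepsilon\|^{-2}$ and

$$F=\ell\int_{s_-}^{s_+}\phi_s\,ds+\phi_{s_-}+\phi_{s_+}.$$

If $|\eta|\ge\eta_0$, every $\tau_s$ is at least one, so (23) shows that $F$ decreases in expectation.

If $|\eta|<\eta_0$, then $|2\eta h_s|\le c_0/3$. Since $\partial_s\phi_s=-2h_s\phi_s$, both cases of (23) imply

$$E\phi_s(\varepsilon-\eta\bar g)\le\phi_s-\eta\,\partial_s\phi_s-\tfrac12c_0\min\{\tau_s^2,1\}\phi_s .$$

On integration, the first-order term leaves only boundary values:

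$$EF(\varepsilon-\eta\bar g)-F(\varepsilon)\le\sum_{s=s_\pm}\phi_s\bigl[3K|\eta|-\tfrac12c_0\min\{\tau_s^2,1\}\bigr].$$

A summand is nonpositive if $\tau_s\ge1$. Otherwise we substitute $\tau_s^2=D\eta^2\|A_s\|^2\sigma^2\phi_s$ and maximize the quadratic in $|\eta|$. This bounds the summand by $C/(\|A_s\|^2\sigma^2)$. Thus, for every real $\eta$ and whenever $F(\varepsilon)$ is finite,

$$EF(\varepsilon-\eta\bar g)\le F(\varepsilon)+C\exp(-2/\delta)\,\|\varepsilon\|^{-2}.\tag{25}$$

Integrating only over $[0,1/\ell]$ gives $F(\varepsilon)\ge1/(9\|\varepsilon\|^2)$. Every eigenvalue of $H$ has modulus at least $\ell/\Gamma$, so $\phi_s(\varepsilon_0)\le\exp(-2\ell|s|/\Gamma)/m_0$. Hence $F(\varepsilon_0)\le(\Gamma+2)/m_0$.

Stop the process when $\|\varepsilon_k\|^2\le\rho m_0$ for the first time. By (25), the probability of stopping by time $n$ is at most

$$9(\Gamma+2)\rho+Cn\exp(-2/\delta).$$

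Since $j\le CB$, this proves (22). □

If $\varepsilon_0$ has a fixed norm and a uniformly random direction, and $\nu>2$, then

$$E\,\frac{\|\varepsilon_0\|^2}{m_0}\le\frac{2(N-2)}{\nu-2}.$$

Suppose that $K,\Gamma,B$ are bounded and $\nu$ is proportional to $N$. Averaging (22) over the direction shows that there is a fixed factor by which no rule can reduce the error, with probability one half, in fewer than exponentially many updates.

## 4. Algorithm extensions

*Blocks with alternating signs.* Two exact gradient steps with gains $\eta$ and $-\eta$ multiply the error by $I-\eta^2H^2$. This is the mechanism of Shugart and Altschuler (2025). With sufficiently large blocks it attains the threshold of Theorem 1, and it needs no estimate of a sign.

**Theorem 3.** *Consider any Gaussian input for which $R=I$ and every eigenvalue of $H$ has modulus at least $\gamma>0$. Run (4) with $\eta_k=(-1)^k\eta$, where $0<\eta\le1$. Put*

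$$\psi=\frac{\mu(N+4)}{B\gamma^2}\cdot\frac{(1+\eta\sqrt{2\mu})^2}{1-\eta^2/2}.$$

*If $\mu\psi<1$, then*

$$\frac1n\sum_{i=0}^{n-1}E\|\varepsilon_{2i}\|^2\le\frac1{1-\mu\psi}\Bigl(\psi\sigma_0^2+\frac{\|\varepsilon_0\|^2+2\|w_T\|\|\varepsilon_0\|}{n\eta^2\gamma^2}\Bigr).\tag{26}$$

*If also $\sigma_u=\sigma_v=0$, then $E\|\varepsilon_k\|^2\to0$ geometrically.*

**Proof.** The Gaussian fourth-moment formula, with $E[ab]=0$, gives

$$E[a^2\|X\|^2]=\mu N\,Ea^2+2\|E[aX]\|^2,$$

$$E[abX^\top X']=E[aX]^\top E[bX']+E[aX']^\top E[bX].$$

We have $\|E[aX]\|^2\le\mu Ea^2$, and likewise for the other three vectors. Since $Ea^2+Eb^2=\sigma^2$,

$$E\|g\|^2\le\mu(N+4)\sigma^2(\varepsilon).\tag{27}$$

Write $m_k=E\|\varepsilon_k\|^2$, $s_k=E\sigma^2(\varepsilon_k)$ and $\zeta_k=\bar g_k-H\varepsilon_k$. With $\psi_0=\mu(N+4)/(B\gamma^2)<1$, Eq. (27) gives $E\|\zeta_k\|^2\le\gamma^2\psi_0s_k$.

Since $R=I$, we have $\gamma\le\|H\|\le1$ and $m_k\le s_k$. Thus $E\|\bar g_k\|^2\le2s_k$. The function $\sigma(\cdot)$ is $\sqrt\mu$-Lipschitz, so

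$$s_{k+1}\le(1+\eta\sqrt{2\mu})^2s_k .\tag{28}$$

For even $k$,

$$\varepsilon_{k+2}=(I-\eta^2H^2)\varepsilon_k-\eta(I+\eta H)\zeta_k+\eta\zeta_{k+1},$$

and the three terms are uncorrelated. With $\Phi_k=E\|H^{-1}\varepsilon_k\|^2$, it follows that

$$\begin{aligned}\Phi_{k+2}&\le\Phi_k-(2\eta^2-\eta^4)m_k+\eta^2\psi_0\bigl[(1+\eta)^2s_k+s_{k+1}\bigr]\\&\le\Phi_k-(2\eta^2-\eta^4)(m_k-\psi s_k).\end{aligned}\tag{29}$$

Eq. (2) gives $s_k=\sigma_0^2+\mu m_k-2\sigma_v^2w_T^\top E\varepsilon_k$. Also $\|E\varepsilon_{2i}\|\le(1-\eta^2\gamma^2)^i\|\varepsilon_0\|$. Sum (29) over even $k<2n$, and use $\Phi_0\le\|\varepsilon_0\|^2/\gamma^2$ and $\psi\sigma_v^2\le1$. This yields (26).

Without noise, $s_k=m_k$ and $\gamma^2\Phi_k\le m_k\le\Phi_k$. Eq. (29) then gives $\Phi_{k+2}\le[1-\eta^2\gamma^2(1-\psi)]\Phi_k$, and (28) covers the odd iterates. □

Consider noise-free inputs with $R=I$ and $\|H^{-1}\|\le1/\gamma$, where $\gamma\le1/5$, $N$ is even and $L\ge3N/2$. Theorems 1 and 3 show that the worst-case block size needed for convergence is

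$$B^*=(1+o(1))\,N/\gamma^2 .\tag{30}$$

Knowledge of the true filter does not improve even the leading constant over plain alternation.

*Matrix gains.* On the input (9), replace $g$ by $Hg/\gamma$, which exchanges its two halves. Take noise-free data, $B=1$ and $\eta=\gamma/(N+4)$. By (27),

$$E\|\varepsilon_{k+1}\|^2\le\Bigl(1-\frac{\gamma^2}{N+4}\Bigr)E\|\varepsilon_k\|^2 .\tag{31}$$

This update uses knowledge of $H$, which the gains in Theorem 1 were also allowed. The obstruction therefore comes from the restriction to a scalar gain.

## 5. System identification

*The best attainable error.* Take the input (9), start from $w_0=0$, and let $w_T$ be a unit vector whose last $N/2$ taps vanish. Then $\Pi(\varepsilon_0)=1$. Fix $\gamma$ and the noise variances. Let $N\to\infty$ with $B\gamma^2/N\to\Delta<\infty$, and let $n\to\infty$ with $\log n=o(N)$.

The table gives the infimum of $\min_{k\le n}E\|\varepsilon_k\|^2$ over all predictable gains. The entries follow from Theorems 1 and 3 by taking these limits and then letting $\theta\to0$, $\rho\to1$ and $\eta\to0$.

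| Noise | Block size | Best mean squared weight error in the limit |
|---|---|---|
| Any, or none | $\Delta<1$ | $1$, with no restriction on $n$ |
| None | $\Delta>1$ | $0$ |
| Output only | $\Delta>1$ | $\min\{1,\ \sigma_u^2/(\Delta-1)\}$ |
| Input and output | $\Delta>\mu^2$ | Between $\min\{1,\sigma_0^2/\Delta\}$ and $\mu\sigma_0^2/(\Delta-\mu^2)$ |

The first three rows are exact. In the last row the ratio of the bounds tends to $1+\sigma_v^2$ for large $\Delta$. The floor has order $N/(B\gamma^2)$, so it is set by the size of one block, although the algorithm has seen $n$ blocks.

*Comparison with a minimum.* The input with spectrum $1+2\gamma\cos(L\omega)$ has $R=I$ and $H=\gamma I$. These matrices have the same singular values as those of (9). On noise-free data, the scalar gain $\gamma/(N+4)$ with $B=1$ gives the contraction (31). Reversing the signs of half the eigenvalues thus turns geometric convergence into the failure described by (10).

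## 6. Conclusions

For Gaussian signals and independent data pairs, neither of the two natural ways of choosing the sign makes stochastic error whitening work on all full-rank inputs. The instantaneous sign restores most of the LMS drift at the true filter. Gains chosen before the current data avoid that drift, but for long filters they fail on the input (9) unless the block size reaches $(1+o(1))N/\gamma^2$. Under the hypotheses of Theorem 2, with bounded blocks and condition number, they need exponentially many updates whenever a fixed fraction of the eigenvalues has each sign.

The lower bounds do not cover overlapping data windows, simultaneous use of several lags, momentum or averaging of iterates. Their constants have not been optimized, and we draw no conclusion about simulations with a few taps. The exact error floor in the presence of input noise remains open.
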